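# Limits of multidirectional search for functions with bounded gradient in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a function with Λ-Lipschitz gradient and initial gap Δ, descent methods reach ‖∇f‖ ≤ ε in O(T) iterations, where T = ΛΔ/ε². We study how far additional directions can lower this bound when ‖∇f‖ ≤ Rε everywhere. The methods are deterministic and may inspect f and ∇f on a whole subspace, of prescribed finite dimension, at each iteration. For every fixed, sufficiently large R, the bound can be lowered to o(T) if and only if the completion of the space is superreflexive. In an infinite dimensional Hilbert space, for T and R above an absolute constant, the optimal number of iterations lies between cT exp(−Cz²) and CT exp(−cz), where z = √(log T)/R. In that range the order T is therefore optimal exactly when R is at least of order √(log T).

AMS Subject Classification: 90C26, 90C60, 65K10, 46B20.

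## 1 INTRODUCTION

Gómez and Romero [7] proved global convergence of descent algorithms in normed spaces which search, at each step, in a subspace spanned by several directions. Their proofs use only one descent direction of that subspace. If the gradient is Λ-Lipschitz and the initial gap is Δ, this direction alone gives ‖∇f‖ ≤ ε after O(T) iterations, with T = ΛΔ/ε². We ask how much can be gained from the other directions.

Carmon, Duchi, Hinder and Sidford [4] showed that in Hilbert space no method improves the order T. Their examples, however, have gradients as large as a multiple of ε√T. They do not settle the case in which ‖∇f‖ ≤ Rε with a moderate R, where the task is to get a factor R below the largest slope of f. Faster methods are known in low dimension (see [3], [5]). Lower bounds for Lipschitz functions without smoothness, under other notions of stationarity, are given in [11] and [12].

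We first show that the answer depends on the geometry of the space. In a superreflexive space, an algorithm which uses function values and one extra direction needs O(T exp(−c(log T)^{1/q}/R)) evaluations, where q is the exponent of uniform convexity of an equivalent norm. To our knowledge, no dimension-free improvement of the order T was known for this class. In every other space, once R exceeds an absolute constant, a deterministic method needs a number of iterations of order T. This holds for any prescribed numbers of directions, even with exact search.

Our main construction gives the lower bound cT exp(−C(log T)/R²) in infinite dimensional Hilbert spaces, for large T and R. It also holds for randomized methods that evaluate one point at a time. Thus the conclusion of [4] remains true when √T is replaced by √(log T), and the algorithm shows that it fails for any smaller order. The same threshold holds in L_q[0,1] for 1 < q ≤ 2. For 2 < q < ∞ we show that the exponent 1/q in the upper bound cannot be increased. Below the threshold our two bounds do not match.

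Several tools are borrowed. Resisting oracles and the function min_i(i + a_i) come from Nemirovski and Yudin [13], and smoothed versions of that function appear in [8]. Our chains are the robust zero-chains of [4]. The trial point 2y − x is the pattern move of Hooke and Jeeves [9]. The use of uniform convexity to find nearly straight pieces of a Lipschitz curve is familiar from [2]. The new ingredients are the acceptance rule of Section 2 and the constructions of Sections 3.1 and 3.2.

## 2 COMPLEXITY OF MULTIDIRECTIONAL SEARCH

Let X be a real normed space with dual X*. We call X superreflexive if its completion is. The letters c and C denote positive constants, which may change from line to line.

**Definition 1** *The class 𝓕(Λ,G,Δ) consists of the Fréchet differentiable functions f : X → ℝ such that, for all x and y,*

$$\|\nabla f(x)-\nabla f(y)\|\le\Lambda\|x-y\|,\qquad \|\nabla f(x)\|\le G,\qquad f(0)-f(x)\le\Delta .$$

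*A point x is ε-stationary if ‖∇f(x)‖ ≤ ε. We put T = ΛΔ/ε² and R = G/ε.*

**Definition 2** *Fix positive integers p₁, p₂, …. At iteration i, a multidirectional method chooses a subspace E_i ⊂ X of dimension at most p_i, as a function of the earlier answers. It is then told f and ∇f at every point of E_i. At the end it returns a point of X.*

*We denote by 𝒩_X(T,R) the least number of iterations with which some method returns an ε-stationary point of every f ∈ 𝓕(Λ,G,Δ).*

The substitution f → λf(μ·) shows that this number depends on Λ, G, Δ, ε only through T and R. It is nondecreasing in both. None of our constants depends on the sequence (p_i).

The definition covers the algorithms of [7], with any deterministic rule for choosing directions and steps from the information gathered: take for E_i the span of the current point and the search directions. In the inexact algorithm of [7], a step d satisfies ⟨∇f(x),d⟩ ≤ −ρ‖∇f(x)‖‖d‖ and the Wolfe conditions with parameters α < β. The β-condition gives Λ‖d‖ ≥ (1−β)ρ‖∇f(x)‖. The α-condition then gives a decrease of at least α(1−β)ρ²ε²/Λ as long as ‖∇f(x)‖ > ε. Exact search decreases f at least as much. This is the classical estimate O(T).

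To improve it, suppose that for some q ≥ 2 and κ ∈ (0,1],

$$\frac{\|v\|^q+\|w\|^q}{2}-\Big\|\frac{v+w}{2}\Big\|^q\ \ge\ \kappa\|v-w\|^q\qquad(v,w\in X).\tag{1}$$

Hilbert spaces satisfy (1) with exponent 2. The spaces L_q, 1 < q < ∞, satisfy it with exponent max(2,q) (see [1]). By Pisier's theorem [14], every superreflexive space has an equivalent norm satisfying (1) for some q and κ.

Assume T ≥ 2 and R ≥ 1. Let m be the least integer with 2^m > 16T, and put

$$r=\frac{\varepsilon}{\Lambda},\qquad D=\frac{\varepsilon^2}{2\Lambda},\qquad g=\frac1{8m}.$$

The merit of a move from x to y at level l = 0, …, m is

$$u_l(x,y)=\frac{f(x)-f(y)}{2^lD}-\frac12\Big\|\frac{y-x}{2^lr}\Big\|^q-\frac14+lg .$$

**Pattern algorithm.** Evaluate f and ∇f at 0 and at each new point, and call P_m(0), where:

- P₀(x): If x is ε-stationary, stop the whole algorithm with output x. Otherwise choose d with ‖d‖ = 1 and ⟨∇f(x),d⟩ ≤ −ε, and return x + rd.
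- P_{l+1}(x): Compute y = P_l(x) and y′ = 2y − x. If u_l(y,y′) ≥ u_l(x,y)/2, return y′. Otherwise return P_l(y).

An accepted trial point saves a recursive call. A rejected one will show that the path bends or that the merit changes. Put

$$M=2R+\frac q2,\qquad \eta=\frac{g^{1-1/q}(\kappa/2)^{1/q}}{5M},\qquad \gamma=\max\{0.998,\ (1+\eta)^{-1/2}\}.$$

**Lemma 1** *Suppose that (1) holds and that a call P_l(x) returns y after creating e new points. Then ‖y − x‖ ≤ 2^l r, u_l(x,y) > 0, and*

$$e+1\le4(2\gamma)^l\sqrt{u_l(x,y)}.\tag{2}$$

**Proof.** The bound on ‖y − x‖ is immediate by induction. For l = 0 we have f(x) − f(y) ≥ εr − Λr²/2 = D. So u₀ ≥ 1/4, and (2) holds with e = 1.

Consider a call of level l + 1, and let u be the merit of its result. Its first subcall goes from x to y and creates e₁ ≥ 1 points. Write

$$u_1=u_l(x,y),\qquad u'=u_l(y,y'),\qquad v_1=\frac{y-x}{2^lr}.$$

If y′ is accepted, then u = (u₁ + u′)/2 + g ≥ 3u₁/4 and e + 1 = e₁ + 2 ≤ (3/2)(e₁ + 1). Since (3/2)√(4/3) ≤ 2γ, we get (2).

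Otherwise, let the second subcall return w, with merit u₂, after creating e₂ points. Put v₂ = (w − y)/(2^l r) and ū = (u₁ + u₂)/2. By (1),

$$u\ \ge\ \bar u+g+\frac\kappa2\|v_1-v_2\|^q>0 .\tag{3}$$

Since e + 1 = (e₁ + 1) + (e₂ + 1), it is enough to prove

$$\sqrt{u_1}+\sqrt{u_2}\le2\gamma\sqrt u.\tag{4}$$

If u₂/u₁ ∉ [3/4, 4/3], the left side is at most 2(0.998)√ū, and (4) holds.

Suppose that u₂/u₁ ∈ [3/4, 4/3]. We have ‖w − y′‖ = 2^l r‖v₁ − v₂‖ and Gr/D = 2R. Also ‖·‖^q is q-Lipschitz on the unit ball. Hence u₂ − u′ ≤ M‖v₁ − v₂‖. As u′ < u₁/2, this gives

$$\|v_1-v_2\|\ge\frac{u_1}{4M}\ge\frac{\bar u}{5M}.$$

Insert this in (3) and use the inequality a + b ≥ a^{1−1/q}b^{1/q}. We obtain u ≥ (1 + η)ū, which implies (4). □

**Theorem 1** *Suppose that X has an equivalent norm satisfying (1). For T ≥ 2 and R ≥ 1, an ε-stationary point of any f ∈ 𝓕(Λ,G,Δ) can be found with at most*

$$C\,T\exp\big(-c\,(\log T)^{1/q}/R\big)$$

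*evaluations of f and ∇f, where c and C depend only on the two norms, q and κ. In particular this is an upper bound for 𝒩_X(T,R).*

**Proof.** Renorming changes T and R by constant factors, so we may assume (1).

By Lemma 1, a completed call of level l decreases f by more than 2^l D/8. For l = m this exceeds Δ. Therefore P_m(0) is not completed, and the algorithm stops at an ε-stationary point.

At that moment there is one unfinished call at each level. The one at level l + 1 contains at most one completed subcall of level l, followed by one trial point. Every call starts at a point where f ≤ f(0), so the merit of that subcall is at most Δ/(2^l D) = 2T/2^l. By (2), the number of evaluations is at most

$$1+4\sqrt{2T}\sum_{l<m}(\sqrt2\,\gamma)^l\ \le\ CT\gamma^m .$$

Finally, c m^{1/q−1}/R ≤ η ≤ 1, so γ^m ≤ exp(−c m^{1/q}/R). □

We turn to lower bounds. Throughout, δ = 1/100.

**Definition 3** *A continuously differentiable function h : ℝⁿ → ℝ is a chain if, for every j,*

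$$|a_i|<\delta\ \text{ for all } i\ge j\quad\Longrightarrow\quad \partial_ih(a)=0\ \text{ for all } i>j .$$

On the open set described on the left, h(a) = h(a₁,…,a_j,0,…,0).

**Lemma 2** *Let h be a chain on ℝⁿ, and consider a method with n − 1 iterations. Regard the span of its output as a last subspace E_n. Suppose that, once E₁, …, E_i are known, we choose any ψ_i ∈ X\* vanishing on all of them. Then the method can be answered so that every answer is correct for*

$$f(x)=h(\psi_1(x),\dots,\psi_n(x)).\tag{5}$$

*Its output on f satisfies ψ_n(x) = 0.*

**Proof.** For x ∈ E_i we will have ψ_j(x) = 0 for all j ≥ i, whatever the later choices are. Put a = (ψ₁(x),…,ψ_{i−1}(x),0,…,0). Then f(x) = h(a) and ∇f(x) = Σ_{j≤i} ∂_j h(a)ψ_j. Both are determined by ψ₁, …, ψ_i. □

**Lemma 3** *For every n there is a smooth chain s on ℝⁿ, nondecreasing in each variable, such that s(0) > 0, s(a) < n when |a_n| < δ, and*

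$$c\le\sum_i\partial_is\le C,\qquad |\nabla^2s[v,w]|\le C\|v\|_\infty\|w\|_\infty ,$$

*with absolute constants.*

**Proof.** Let χ be smooth and nondecreasing, with χ = 0 on (−∞,−1] and χ = 1 on [0,∞). Let ν be smooth and nonincreasing, with ν = 0 on [−1,∞) and ν′ = −2 on (−∞,−2]. Then ν(t) ≥ max(0, −2t − 4). Define s = s(a) by

$$\Phi(s,a):=\sum_{i=1}^n e^{\,s-i-a_i}\,\chi\big(s-i+\nu(a_i)\big)=\frac12 .$$

As s increases, Φ goes from 0 to ∞, and ∂_sΦ ≥ Φ. So the solution is unique and smooth. Moreover ∂_{a_i}Φ ≤ 0 and −Σ_i ∂_{a_i}Φ ≥ Φ.

If χ′ or χ″ is nonzero in the i-th term, then ν(a_i) ≤ i − s. Hence i ≥ s and e^{s−i−a_i} ≤ e^{2−(i−s)/2}. The sum of these exponentials is bounded. It follows that, on Φ = 1/2, the absolute values of the first and second derivatives of all the terms have a bounded sum. Implicit differentiation gives the stated estimates.

Since Φ(0,0) = 0, we have s(0) > 0. If |a_i| < δ for all i ≥ j, then Φ(j,a) ≥ e^{−δ} > 1/2. So s(a) < j, and the terms with i > j vanish near (s(a),a). □

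We use James's characterization [10]. If a Banach space is not superreflexive, then for every K there are x₁, …, x_K in its unit ball and x₁\*, …, x_K\* in the dual unit ball such that

$$x_i^*(x_j)=\tfrac12\ \text{ if } i\le j,\qquad x_i^*(x_j)=0\ \text{ if } i>j.\tag{6}$$

**Theorem 2** *There are absolute constants c and C such that, if X is not superreflexive and T, R ≥ C, then 𝒩_X(T,R) ≥ cT. Consequently, for each fixed R ≥ C,*

$$\mathcal N_X(T,R)=o(T)\ \ (T\to\infty)\quad\Longleftrightarrow\quad X\text{ is superreflexive.}$$

**Proof.** Let h = −θ∘s, with s from Lemma 3. Here θ is smooth, 0 ≤ θ′ ≤ 1, |θ″| ≤ C, θ(t) = t for t ≤ n, and θ is constant for t ≥ n + 1. Take a system (6) in the completion of X, and put J₀ = {1,…,K}. We make the choices in Lemma 2 as follows.

At step i let E = E₁ + … + E_i. Its dimension is at most d = 1 + p₁ + … + p_{n−1}. The unit ball of E\* can be covered by 17^d sets of diameter at most 1/4. So there is J ⊂ J_{i−1}, with |J| ≥ 17^{−d}|J_{i−1}|, such that the restrictions to E of the x_j\*, j ∈ J, lie in one of these sets.

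Let j′ = min J, j″ = max J and J_i = J ∖ {j′, j″}. By the Hahn–Banach theorem, some y\* ∈ X\* with ‖y\*‖ ≤ 1/4 agrees with x\*_{j′} − x\*_{j″} on E. Put

$$\psi_i=x^*_{j'}-x^*_{j''}-y^* .$$

Then ψ_i vanishes on E, ‖ψ_i‖ ≤ 3, and ψ_i(x_j) ≥ 1/4 for j ∈ J_i.

If K is large enough in terms of n and d, then J_n is not empty. Evaluating at x_j with j ∈ J_n gives

$$\Big\|\sum t_i\psi_i\Big\|\ge\frac14\sum t_i\qquad\text{whenever all }t_i\ge0 .$$

The function (5) therefore belongs to 𝓕(C, C, n+1), and its gradient at the output has norm at least an absolute constant c₀. Taking ε = c₀/2 and n proportional to T proves the lower bound. The equivalence follows from Theorem 1 and Pisier's theorem. □

## 3 APPLICATION TO HILBERT AND L_q SPACES

### 3.1 A Chain with Sparse Gradient

The gradient in Lemma 3 may be spread over n coordinates, and its Euclidean norm is then of order n^{−1/2}. We construct a chain whose gradient has only O(log n) nonzero coordinates. The variables are placed on a tree, and a large variable overrides all its descendants.

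Below, 2 ≤ q < ∞, q′ is the conjugate exponent, and |·| is the Euclidean norm. An inequality between a vector and a number is meant in every coordinate.

**Lemma 4** *Let k ≥ 1 and N = 2^k − 1. There is a smooth chain S : ℝ^N → [1/2,∞), nondecreasing in each variable, such that:*

*i) ‖∇S‖₁ ≤ 2 everywhere, and ‖∇S(a)‖_{q′} ≥ (6k)^{−1/q} for a ≥ −1/4;*

*ii) |∇²S[v,w]| ≤ C k^{1/2−1/q}‖v‖_q‖w‖_q, with C absolute;*

*iii) if |a_i| < δ for all i ≥ j, then S(a) ≤ j + 1/10. If in addition S(a) < j − 1/10, then ∂_jS(a) = 0.*

**Proof.** Number the nodes of the complete binary tree with k levels in post-order: first the left subtree, then the right subtree, then the root. The subtree with root i is then an interval {i⁻+1, …, i}. Put

$$U_i=i+\max(a_i,-\tfrac12),\qquad V_i=i^-+2a_i .$$

For a leaf let W_i = U_i. For a node i with children i′ and i″ let

$$W_i=\min\Big\{U_i,\ \max\big\{V_i,\ \min(W_{i'},W_{i''})\big\}\Big\}.\tag{7}$$

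By induction, W_i ≥ i⁻ + 1/2. The function W = W_N is nondecreasing and 2-Lipschitz for ‖·‖_∞.

Fix a probability density π₀ which is the square of a smooth function supported in [−δ,δ]. Let π(ξ) = Π_i π₀(ξ_i), and define

$$S(a)=\int W(a+\xi)\,\pi(\xi)\,d\xi .$$

Then S ≥ 1/2, and |W(a+ξ) − S(a)| ≤ 4δ on the support of π.

*Proof of i).* At almost every point the numbers U_i, V_i are distinct and no a_i equals −1/2. There W coincides locally with one of them, belonging to some node i. So ∇W is 0, 1 or 2 times the i-th unit vector, and the first case requires a_i < −1/2.

Suppose that this node i has a parent j, and let n_j = j − j⁻. The value W passes through (7) at j, so V_j ≤ W = W_j ≤ U_j. The inequality V_j ≤ U_j forces a_j ≤ n_j. Hence

$$j^-\le W\le j^-+2n_j.\tag{8}$$

Now fix a. At all points a′ + ξ, with a′ near a and ξ in the support of π, the value W is within 1/10 of S(a). On one level of inner nodes, n_j ≥ 3 is constant and the numbers j⁻ are at least n_j apart. So (8) allows at most three parents on each level. Counting their children and the root, we see that near a the function S depends on at most 6k variables.

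By averaging, ‖∇S‖₁ ≤ 2 everywhere, and ‖∇S(a)‖₁ ≥ 1 for a ≥ −1/4. Hölder's inequality gives i).

*Proof of ii).* We may assume that v is supported on those 6k variables. We have

$$\nabla^2S(a)[v,w]=-\int\langle\nabla W(a+\xi),w\rangle\,\langle\nabla\pi(\xi),v\rangle\,d\xi .$$

Under π, the variables π₀′(ξ_i)/π₀(ξ_i) are independent, with mean zero and finite variance. So the integral is at most C‖w‖_∞|v| in absolute value. Finally |v| ≤ (6k)^{1/2−1/q}‖v‖_q.

*Proof of iii) and of the chain property.* Suppose that |a_i| < 2δ for all i ≥ j. For an inner node i ≥ j we have V_i < i⁻ + 1/2, so (7) reduces to W_i = min(U_i, W_{i′}, W_{i″}). The set of nodes i ≥ j contains the ancestors of its elements. Therefore

$$W(a)=\min\{\,j+a_j,\ Z(a_1,\dots,a_{j-1})\}$$

for some function Z, with Z = +∞ if j = 1. Averaging shows that S is a chain and that S(a) ≤ j + 2δ under the hypothesis of iii). If also S(a) < j − 1/10, then W(a+ξ) < j − 6δ. The minimum is then attained only by Z, and ∂_jS(a) = 0. □

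### 3.2 Composition of Chains

We now lengthen a chain without increasing the bound on its gradient. At each integer value of S we create a flat stretch, which becomes sloped only when a copy of a shorter chain has been completed.

The absolute constants A₀ ≤ A in the next definition are fixed in the proof of Lemma 6.

**Definition 4** *A k-block of length n and height H ≥ 100k is a smooth chain F : ℝⁿ → [0,H], nondecreasing in each variable, such that:*

*a) F(a) ≤ H/2 if |a_n| < δ;*

*b) |∇F(a)| ≥ 1 if a ≥ −1 and F(a) ≤ 3H/4;*

*c) |∇F| ≤ A₀√k and ‖∇²F‖ ≤ A₀ wherever F ≥ H/2;*

*d) |∇F| ≤ A√k everywhere.*

*We write Λ(F) for the supremum of the Euclidean operator norm ‖∇²F‖.*

The starting block is a variant of the chain in [4].

**Lemma 5** *If A₀ is large enough, then for every k there is a k-block of length k and height 100k with Λ(F) ≤ A₀.*

**Proof.** Take smooth nondecreasing functions, with first and second derivatives bounded by absolute constants, as follows:

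- ζ = 0 on (−∞,1] and ζ = 1 on [2,∞);
- 0 ≤ θ ≤ 4 and θ′ = 1 on [−1,2];
- 0 ≤ θ_k ≤ 96k, θ_k = 0 on (−∞,1], and θ_k′ = 1 on [2,80k].

With a₀ = 2, put

$$F(a)=\sum_{i=1}^k\zeta(a_{i-1})\,\theta(a_i)+\theta_k(a_k).$$

This is a chain and satisfies a). Its partial derivatives are bounded, and its Hessian is tridiagonal with bounded entries. This gives c), d) and the bound on Λ(F).

For b), let a ≥ −1. If some a_i ≤ 2 with i ≥ 1, then ∂_iF ≥ 1 for the first such i. Otherwise F ≤ 75k implies 2 < a_k < 80k, and ∂_kF ≥ 1. □

**Lemma 6** *There are absolute constants A₀, A, B, C with the following property. Let F be a k-block of length n and height H, and let N = 2^l − 1 with 1 ≤ l ≤ k. Then there is a k-block F⁺ of length N(n+1) and height H⁺ such that*

$$9NH\le H^+\le11BNH,\qquad \Lambda(F^+)\le\max\{\Lambda(F),C\}+Ck/H.\tag{9}$$

**Proof.** Fix smooth functions on ℝ as follows:

- ϑ takes values in [0,π/2], vanishes on [−1/10,1/10], and equals π/2 outside (−1/5,1/5);
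- τ ≥ 0 has compact support in (−1/2,1/2), and τ′ ≥ 1 on [−1/5,1/5];
- ω is nondecreasing, with ω = 0 on (−∞,1/2] and ω = 1 on [3/4,∞).

Let B = 1 + sup|ϑ′| + sup|τ′|. Define Θ on [1/2,∞) by Θ(1/2) = 0 and

$$\Theta'(s)=\begin{cases}B\sin\vartheta(s-j),& |s-j|\le\frac12,\quad j=1,\dots,N,\\[2pt] B\,\big(1-\omega(s-10N)\big),& s\ge N+\frac12 .\end{cases}$$

The variables of F⁺ are a ∈ ℝ^N and b¹, …, b^N ∈ ℝⁿ, in the order b¹, a₁, b², a₂, …, b^N, a_N. Take S on ℝ^N from Lemma 4, with q = 2, and put

$$\sigma=\frac{H}{\sqrt{6k}}\ge4,\qquad s=S(a/\sigma),\qquad \varphi_j=\frac{F(b^j)}{H}\in[0,1].$$

Define F⁺ = HΨ and H⁺ = HΘ(∞), where

$$\Psi=\Theta(s)+\sum_{j=1}^N\Big[(\varphi_j-1)\cos\vartheta(s-j)+\tau(s-j)\,\omega(\varphi_j)\Big].$$

Since 9BN ≤ Θ(∞) ≤ 11BN, the bounds on H⁺ hold. By Lemma 4,

$$H|\nabla s|\le5\sqrt k,\qquad H\|\nabla^2s\|\le Ck/H,\qquad H|\nabla s|\ge1\ \text{ if } a\ge-1.\tag{10}$$

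*Monotonicity and range.* Suppose |s − j| ≤ 1/2 with 1 ≤ j ≤ N. Only the j-th term of the sum is present. Write φ = φ_j, and omit the argument s − j. Then

$$\Psi_s=\big(B+(1-\varphi)\vartheta'\big)\sin\vartheta+\tau'\omega(\varphi),\qquad \Psi_\varphi=\cos\vartheta+\tau\,\omega'(\varphi).$$

Considering separately |s − j| ≤ 1/5 and |s − j| > 1/5, we find

$$\Psi_s\ge\max\{\sin\vartheta,\ \omega(\varphi)\},\qquad\Psi_\varphi\ge\cos\vartheta.\tag{11}$$

Moreover,

$$\varphi\le\tfrac12\quad\Longrightarrow\quad\Psi_s\le2B\sin\vartheta,\qquad\Psi_\varphi=\cos\vartheta.\tag{12}$$

For s ≥ N + 1/2 we have Ψ = Θ(s), and Ψ = 0 at s = 1/2. Thus F⁺ is nondecreasing, with values in [0,H⁺]. Also,

$$s\le N+\tfrac12\ \Rightarrow\ F^+\le BNH<\tfrac12H^+,\qquad s\ge10N+\tfrac12\ \Rightarrow\ F^+>\tfrac34H^+.\tag{13}$$

*Properties a) and c).* Property a) follows from (13) and Lemma 4 iii). Where F⁺ ≥ H⁺/2 we have F⁺ = HΘ(s). So (10) gives c), with a constant that does not depend on F, A₀ or A. We fix A₀ larger than this constant and large enough for Lemma 5.

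*Properties b) and d).* For s ≥ N + 1/2 they follow from (10) and (13), since Θ′ = B up to 10N + 1/2. For |s − j| ≤ 1/2,

$$|\nabla F^+|^2=\Psi_s^2\,H^2|\nabla s|^2+\Psi_\varphi^2\,|\nabla F(b^j)|^2.\tag{14}$$

Let all variables be at least −1. If φ ≤ 3/4, then (10), (11) and b) for F show that (14) is at least sin²ϑ + cos²ϑ = 1. If φ > 3/4, then Ψ_s ≥ 1 and the first term suffices. This proves b).

If φ ≤ 1/2, then by (12) the quantity (14) is at most

$$100B^2k\sin^2\vartheta+A^2k\cos^2\vartheta\le A^2k,$$

provided A ≥ 10B. If φ > 1/2, property c) for F gives |∇F⁺| ≤ C(1 + A₀)√k, with C independent of A. We fix A large enough for both cases. This proves d).

*The Hessian.* For s ≥ N + 1/2 it is bounded by Ck/H. For |s − j| ≤ 1/2, the terms of ∇²F⁺ other than Ψ_φ∇²F(b^j) are bounded by

$$C\big(H\|\nabla^2s\|+H|\nabla s|^2+|\nabla s||\nabla F|+|\nabla F|^2/H\big)\le Ck/H .$$

The remaining term is at most Λ(F) if φ ≤ 1/2, by (12), and at most CA₀ otherwise, by c). This proves (9).

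*The chain property.* Suppose that all variables from some position on are smaller than δ in absolute value, and that this position is a_j or lies in b^j. By Lemma 4, s ≤ j + 1/10. Hence the derivatives with respect to b^i and a_i vanish for all i > j. This settles the case of the position a_j.

If the position lies in b^j, the derivatives with respect to the later coordinates of b^j vanish because F is a chain. It remains to consider a_j. By a), φ_j ≤ 1/2. If |s − j| ≤ 1/10, then Ψ_s = 0 by (11) and (12). Otherwise s < j − 1/10, and ∂s/∂a_j = 0 by Lemma 4 iii). □

### 3.3 Lower Bounds

**Lemma 7** *Suppose that X\* has a subspace isomorphic to ℓ_{q′}. Let F : ℝⁿ → [0,H] be a chain, nondecreasing in each variable. Assume that, for the norm ‖·‖_q, its gradient is Λ₀-Lipschitz and bounded by G₀, where Λ₀, G₀ ≥ 1. Assume also that*

$$\|\nabla F(a)\|_{q'}\ge1\quad\text{whenever } a\ge-1\text{ and }|a_n|<\delta .$$

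*There is C₁, depending only on X and q, such that 𝒩_X(T,R) ≥ n whenever T ≥ C₁Λ₀H and R ≥ C₁G₀.*

*For the same T and R, every measurable randomized method that evaluates f and ∇f at fewer than n points fails with probability greater than 1/2 on some function of the class.*

**Proof.** Put y_i = max(0, −2a_i − 1) and Π(a) = (1 + Σ y_i^q)^{1/q}. This function is convex and nonincreasing, Π ≥ Π(0), and ∂_iΠ = 0 where a_i ≥ −1/2. Direct differentiation gives

$$\|\nabla\Pi\|_{q'}=2\Big(\frac{\sum y_i^q}{1+\sum y_i^q}\Big)^{1/q'} .$$

This is at most 2, and it is at least 1 if some a_i < −1. Almost everywhere, Hölder's inequality gives

$$\nabla^2\Pi[v,v]\le4(q-1)\,\Pi^{1-q}\sum_{y_i>0}y_i^{q-2}v_i^2\le4(q-1)\|v\|_q^2,$$

so ∇Π is Lipschitz with a constant depending only on q.

The function h = Π − F is a chain, and h(0) − inf h ≤ H. The partial derivatives of Π and −F are all nonpositive. Hence ‖∇h(a)‖_{q′} ≥ 1 whenever |a_n| < δ.

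Let (e_m) ⊂ X\* be equivalent to the unit vector basis of ℓ_{q′}. In Lemma 2, take for ψ_i a combination of finitely many e_m not used before, with coefficients of ℓ_{q′}-norm one. With enough terms it can be chosen to vanish on E₁ + … + E_i. Then

$$c\|t\|_{q'}\le\Big\|\sum t_i\psi_i\Big\|\le C\|t\|_{q'},\qquad \|(\psi_i(x))_i\|_q\le C\|x\|.$$

So the function (5) lies in 𝓕(CΛ₀, CG₀, H), and ‖∇f(x)‖ ≥ c whenever |ψ_n(x)| < δ. Taking ε = c/2 proves the first assertion.

For a randomized method, regard the output as its n-th point. Define random points x₁, …, x_n by answering the j-th query with the value and gradient of h(ψ₁(x),…,ψ_j(x),0,…,0). The law of x₁, …, x_i depends only on ψ₁, …, ψ_{i−1}. Since e_m → 0 weakly, we can take ψ_i = e_m, with a new index m so large that

$$\mathbb P\Big(\max_{j\le i}|\psi_i(x_j)|\ge\delta\Big)<\frac1{2n}.$$

Outside these n events, the chain property shows that all the answers are correct for (5), and |ψ_n(x_n)| < δ. □

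**Theorem 3** *Let X be an infinite dimensional Hilbert space, or L_q[0,1] with 1 < q ≤ 2. There are constants c and C, absolute in the Hilbert case and otherwise depending only on q, such that for T, R ≥ C,*

$$c\,T\,e^{-Cz^2}\ \le\ \mathcal N_X(T,R)\ \le\ C\,T\,e^{-cz},\qquad z=\frac{\sqrt{\log T}}{R}.$$

*In particular, along any sequence of such parameters, 𝒩_X(T,R)/T → 0 if and only if z → ∞. The lower bound also holds for the number of point evaluations of a randomized method that succeeds with probability at least 1/2.*

**Proof.** The upper bound is Theorem 1 with exponent 2.

The dual X\* contains ℓ₂; for L_q this is Khintchine's inequality. Start from Lemma 5 and apply Lemma 6 any number of times. The heights grow by a factor of at least 9, so by (9) all the resulting blocks have Λ(F) bounded by one absolute constant. By a), b), d) and Lemma 7, there is C₂ such that a block of length n and height H obtained in this way gives the lower bound n, provided

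$$C_2H\le T,\qquad C_2\sqrt k\le R .$$

Choose

$$k=\Big\lfloor\min\Big\{\frac{R^2}{C_2^2},\ \frac{T}{100C_2}\Big\}\Big\rfloor\ge1 .$$

At each application of Lemma 6 take the largest l ≤ k with 11B(2^l − 1)C₂H ≤ T. Stop when there is none. The final height satisfies T/(11B) < C₂H ≤ T.

A step with l = k multiplies the height by at least 2^k, so there are at most C + (log₂T)/k such steps. After a step with l < k, the maximality of l gives C₂H⁺ > 9T/(33B), and only a bounded number of steps can follow. The total number t of steps therefore satisfies

$$t\le C+\frac{\log_2T}{k}\le C+\frac{C\log T}{R^2}.$$

The ratio of length to height is initially 1/100, and each step divides it by at most 11B. The final length is thus at least cT(11B)^{−t}, which is at least cT e^{−Cz²}. □

**Theorem 4** *Let X = L_q[0,1] with 2 < q < ∞. There are c and C, depending only on q, such that*

$$\mathcal N_X(T,R)\ge\frac{cT}{\log T}\qquad\text{whenever } T\ge C\text{ and } R\ge C(\log T)^{1/q}.$$

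*Hence, for this space, the exponent 1/q in Theorem 1 cannot be replaced by a larger one.*

**Proof.** The dual contains ℓ_{q′}, spanned by functions with disjoint supports. Take S from Lemma 4, with N = 2^k − 1. Let θ be smooth, with 0 ≤ θ′ ≤ 1, |θ″| ≤ C, θ(t) = t for t ≤ N + 1, and θ constant for t ≥ N + 2. Then

$$F(a)=4(6k)^{1/q}\,\theta\big(S(a/4)\big)$$

satisfies the hypotheses of Lemma 7, with

$$G_0\le Ck^{1/q},\qquad\Lambda_0\le C\sqrt k,\qquad H\le Ck^{1/q}2^k .$$

Thus Λ₀H ≤ Ck2^k. Choosing the largest k allowed by T gives N ≥ cT/log T and k ≤ C log T.

If Theorem 1 held with an exponent 1/q + b, where b > 0, then for R = C(log T)^{1/q} it would give the bound CT exp(−c(log T)^b). This is o(T/log T), a contradiction. □

### 3.4 Final Remarks

1) The lower bounds apply to the algorithms of [7] and to the larger class of Definition 2. The pattern algorithm belongs to the larger class. Its accepted moves decrease f, but a pattern move need not satisfy the angle condition of [7]. Its acceptance test uses function values.

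2) In L₂[0,1], take for (e_m) the trigonometric system. The hard function (5) is then the terminal cost h(x₁(1),…,x_n(1)) of the control system

$$\dot x_0=1,\qquad\dot x_i=\psi_i(x_0)\,u\quad(i=1,\dots,n),\qquad x(0)=0 .$$

So the lower bound of Theorem 3 holds for control problems of the form treated in [7], for methods that consult only the cost functional and its gradient. The state dimension grows with T, and the functions ψ_i depend on the method.

3) Theorem 3 determines when an improvement over the order T is possible, but not its exact size. For large z, the logarithm of the factor gained lies between a multiple of z and a multiple of z². We have not closed this gap.
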